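# Posterior Entropy and Error Probability for Bayesian Estimation of a Countably Infinite Parameter

Claude

*Autonomous unpublished manuscript*

***Abstract*— A parameter with countably infinitely many values and finite entropy is estimated from $n$ conditionally i.i.d. observations. For a finite parameter set, Kanaya and Han proved that the posterior entropy and the MAP error probability both have exponent $D$, the least pairwise Chernoff information. We show that this remains true for all observation models if and only if the prior has finite Rényi entropy of every positive order. For each prior and each $0<D<\infty$, we determine all pairs of exponents (defined as lower limits) that occur on arbitrary observation spaces. We then give a formula for the leading term of the logarithm of both quantities, which also covers subexponential decay. It holds for every model under the above condition on the prior. For finite alphabets and one-parameter exponential families, one finite Rényi entropy of order less than one suffices. Finally, for power-law priors and pairwise Chernoff informations at least $D>0$, we find the worst-case asymptotics of both quantities with exact constants.**

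***Index Terms*— Bayesian estimation, countable parameter set, posterior entropy, error probability, Chernoff information, Rényi entropy.**

## I. Introduction

Let $X$ take the values $1,2,\ldots$ with probabilities $p_1\ge p_2\ge\cdots>0$. We assume throughout that $H(X)<\infty$. A *model* is a sequence of distinct distributions $W_1,W_2,\ldots$ on a measurable space $\mathcal Y$, at least two of which are not mutually singular. Given $X=k$, the sample $Y^n$ has distribution $W_k^n$. We write $H_n=H(X\mid Y^n)$, and $P_n$ for the error probability of the maximum *a posteriori* (MAP) estimator.

Logarithms are natural, $A_n\sim B_n$ means $A_n/B_n\to1$, and distributions are identified with their densities under a dominating measure. Put

$$\rho_s(V,W)=\int V^{1-s}W^s,\qquad C(V,W)=-\log\inf_{0<s<1}\rho_s(V,W),\qquad D=\inf_{j\ne k}C(W_j,W_k).$$

For a parameter with $M<\infty$ values, Kanaya and Han [1] proved that

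$$\lim_{n\to\infty}-\frac1n\log H_n=\lim_{n\to\infty}-\frac1n\log P_n=D.\tag{1}$$

Related results appear in [2]–[4]. Later refinements keep $M$ finite. Sason and Verdú [5] obtained

$$P_n\le(M-1)e^{-nD},$$

and Rameshwar and Weinberger [6] bounded the remainder in (1) on finite alphabets. Cheng and Liu [7] determined $P_n$ up to constant factors under regularity conditions, even for quantum observations.

The conclusion of [1] singles out the finiteness of $M$ as essential to the proof, and our purpose is to remove it. There are two difficulties. First, (1) can be false for an infinite parameter set. Second, it can be true but uninformative. For instance, if $\mathcal Y$ is finite, compactness of the simplex forces $D=0$.

Our results involve two indices of the prior:

$$\beta=\inf\Big\{\alpha>0:\sum_kp_k^\alpha<\infty\Big\},\qquad \gamma=\inf\Big\{\frac1r:\ r\ge1,\ \sum_kp_k(\log k)^r<\infty\Big\}.$$

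Since $p_k\le1/k$, we have $\mathbb E\log X\le H(X)$, so both indices lie in $[0,1]$. From $kp_k^\alpha\le\sum_jp_j^\alpha$ we get

$$p_k=O(k^{-1/\alpha})\quad\text{for every }\alpha>\beta.\tag{2}$$

Thus $\beta<1$ implies $\gamma=0$. A geometric prior has $\beta=0$, and $p_k\propto k^{-a}$ has $\beta=1/a$. The prior $p_k\propto k^{-1}\log^{-a}(k+1)$, $a>2$, has $\beta=1$ and $\gamma=1/(a-1)$.

Theorem 1 shows that $\beta$ determines exactly how far the error exponent can fall below $D$, and $\gamma$ how far the entropy exponent can fall below the error exponent. Theorem 2 replaces $e^{-nD}$ by a sum of prior-weighted Chernoff coefficients. It applies to all models if $\beta=0$, and to finite alphabets and one-parameter exponential families if $\beta<1$. Theorem 3 gives exact worst-case constants for power-law priors.

Several earlier works on infinite parameter sets are relevant. Vajda [8] related the Bayes risk to the information in a sample about a countable parameter. Ho and Verdú [9] and Sakai [10] extended Fano's inequality to countable alphabets, and our Lemma 2 is a simple bound of their kind. Summability of a power of the prior is a familiar sufficient condition in density estimation [11]. Mosonyi, Szilágyi, and Weiner [12] studied when worst pairwise exponents fail to be achievable in composite binary testing, where there is no prior.

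## II. Preliminaries

Put $f_k=p_kW_k^n$ and

$$\phi(a,b)=(a+b)\log(a+b)-a\log a-b\log b=\int_0^\infty\min(ra,b)\,\frac{dr}{r(1+r)}.\tag{3}$$

To check the identity, split the integral at $r=b/a$. It is an instance of the representation of divergences by Bayes risks [13]. The function $\phi$ is symmetric, homogeneous of degree one, and nondecreasing in each argument. Hence $\phi(a,b)\ge(2\log2)\min(a,b)$. We also use the Chernoff bound

$$\int\min(aV^n,bW^n)\le\inf_{0<s<1}a^{1-s}b^s\rho_s(V,W)^n\le\max(a,b)\,e^{-nC(V,W)}.\tag{4}$$

The first two lemmas apply to finite parameter sets as well.

**Lemma 1:** We have

$$P_n=\sum_{k\ge2}\int\min\Big(f_k,\max_{j<k}f_j\Big),\qquad H_n=\sum_{k\ge2}\int\phi\Big(f_k,\sum_{j<k}f_j\Big).\tag{5}$$

Consequently $P_n\le H_n$, and

$$P_n\le\sum_{k\ge2}\min(p_k,e^{-nD}).\tag{6}$$

*Proof:* Let $F_k=\sum_{j\le k}f_j$. The integrands in (5) are the increments in $k$ of $F_k-\max_{j\le k}f_j$ and of $\sum_{j\le k}f_j\log(F_k/f_j)$. Monotone convergence gives (5). The $k$th term of $P_n$ is at most $p_k$, and by (4) it is also at most $\sum_{j<k}p_je^{-nD}$. ∎

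**Lemma 2:** If $r>1$ and $\mathbb E(\log X)^r<\infty$, then $H_n\le KP_n^{1-1/r}$, where $K$ depends only on $r$ and the prior.

*Proof:* Let $\mathcal E$ be the error event and $H_b$ the binary entropy. Fano's argument gives $H_n\le H_b(P_n)+P_nH(X\mid\mathcal E)$. Comparison with the distribution $6/(\pi k)^2$ gives $H(X\mid\mathcal E)\le1+2\mathbb E[\log X\mid\mathcal E]$. By Hölder's inequality,

$$H_n\le H_b(P_n)+P_n+2\big(\mathbb E(\log X)^r\big)^{1/r}P_n^{1-1/r}.\qquad∎$$

With infinitely many parameter values, the hardest pair changes with $n$. We therefore need a converse to (4) that is uniform in both the distributions and the weights. The proof uses the tilting method of Shannon, Gallager, and Berlekamp [14].

**Lemma 3:** For every $\eta>0$ there are $c_\eta>0$ and $n_\eta$ such that, for all $n\ge n_\eta$, all distributions $V,W$, and all $a,b\in(0,1]$,

$$\int\min(aV^n,bW^n)\ge c_\eta\Big(\inf_{0<s<1}a^{1-s}b^s\rho_s(V,W)^n\Big)^{1+\eta}.$$

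*Proof:* We may assume that $V$ and $W$ are not mutually singular. Write the infimum as $e^{-\Lambda}$. The function $\psi(s)=\log(a^{1-s}b^s\rho_s^n)$ is smooth and convex on $(0,1)$, with $-\Lambda\le\psi\le0$.

Fix $0<\delta<1/2$, and let $s$ minimize $\psi$ on $[\delta,1-\delta]$. Interchanging $(a,V)$ and $(b,W)$ if necessary, assume $\psi'(s)\ge0$. Then either $\psi'(s)=0$ or $s=\delta$. In the latter case convexity gives $\psi(\delta)+(1-\delta)\psi'(\delta)\le0$. In both cases,

$$\psi(s)-s\psi'(s)\ge-\Lambda/(1-\delta).$$

Let $Q=V^{1-s}W^s/\rho_s$, $Z=\log(W/V)$, and $v=\operatorname{Var}_QZ$. Under $Q^n$, the variable $L=\log(b/a)+\sum_iZ(Y_i)$ has mean $\psi'(s)\ge0$. Its negative part therefore satisfies $\mathbb EL^-\le\frac12\sqrt{nv}$. By Jensen's inequality,

$$\int\min(aV^n,bW^n)=e^{\psi(s)}\,\mathbb E e^{-sL-L^-}\ge\exp\Big(-\frac{\Lambda}{1-\delta}-\frac12\sqrt{nv}\Big).$$

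To bound $v$, put $c=-\log\rho_s$, so that $0\le c\le\Lambda/n$. Since $s\pm\delta\in[0,1]$, we have $\mathbb E_Qe^{\pm\delta Z}\le e^c$. Let $Z'$ be an independent copy of $Z$. Convexity of $x\mapsto\cosh\sqrt x$ gives

$$\cosh(\delta\sqrt{2v})\le\mathbb E\cosh\big(\delta(Z-Z')\big)\le e^{2c}.$$

Hence $\delta\sqrt{2v}\le2c+\log(1+\sqrt{1-e^{-4c}})\le2c+2\sqrt c$. It follows that

$$-\log\int\min(aV^n,bW^n)\le\frac{\Lambda}{1-\delta}+\frac1\delta\Big(\sqrt\Lambda+\frac{\Lambda}{\sqrt n}\Big).$$

Choose $\delta$ small and then $n_\eta$ large. The right side is then at most $(1+\eta)\Lambda$ plus a constant depending only on $\eta$. ∎

Next we pair each parameter value with its hardest predecessor. Define

$$u_k=\max_{j<k}\ \inf_{0<s<1}p_k^{1-s}p_j^s\rho_s(W_k,W_j)^n,\qquad T_n=\sum_{k\ge2}u_k,\qquad U_n=\sup_{k\ge2}u_k,\tag{7}$$

$$S_n=\sum_{k\ge2}\max_{j<k}\int\min(f_k,f_j).$$

By (4), $0<S_n\le T_n$. By (5), $S_n\le P_n$, which is a form of Hunter's spanning-tree bound [15]. The $k$th terms of $P_n$ and $T_n$ are at most $p_k$ and tend to zero, so $P_n\to0$ and $T_n\to0$.

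The next lemma nearly reverses $S_n\le P_n$, with constants that depend on neither $n$ nor the prior. By a *one-parameter exponential family* we mean $W_k(dy)\propto e^{\theta_k\tau(y)}\nu(dy)$ with real $\theta_k$ and $\tau$.

**Lemma 4:** Suppose that $|\mathcal Y|=q<\infty$, or that the model is a one-parameter exponential family, in which case put $q=2$. Then, for every $n$,

$$P_n\le e\,q!\,S_n\big(1+\log(1/S_n)\big)^{q-1}.$$

*Proof:* Fix $k\ge2$ and compute probabilities under $W_k^n$. Put $R_j=f_j/f_k$ and $\sigma_k=\max_{j<k}\mathbb E\min(1,R_j)$, so that $S_n=\sum_kp_k\sigma_k$. We construct a function $G$, playing the role of Tukey's half-space depth, such that

$$\Pr\{R_j(Y^n)\ge R_j(y^n)\}\ge G(y^n),\qquad\mathbb E\,G(Y^n)^{-t}\le q!\,(1-t)^{1-q}\tag{8}$$

for all $j<k$, almost all $y^n$, and $0<t<1$.

If a real variable $\xi$ has tail function $\bar F(x)=\Pr\{\xi\ge x\}$, then $\Pr\{\bar F(\xi)\le u\}\le u$. Therefore

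$$\mathbb E\,\bar F(\xi)^{-t}\le(1-t)^{-1}.\tag{9}$$

In an exponential family, each $R_j$ is monotone in $\xi=\sum_i\tau(Y_i)$. Then (8) holds when $G$ is the smaller of the two tail probabilities of $\xi$ at its observed value.

For finite $\mathcal Y$, delete the letters with $W_k(y)=0$, which can only decrease $q$. Fix an ordering $\omega$ of the letters. Let $N_i$ count the observations among the first $i$ letters, and let $n_i$ be the corresponding counts for $y^n$. The $N_i$ form a Markov chain. Given $N_{i-1}=m$, the variable $n-N_i$ is binomial with $n-m$ trials and a success probability independent of $m$. Hence $\Pr\{N_i\ge x\mid N_{i-1}=m\}$ is nondecreasing in $m$, and

$$\Pr\{N_i\ge n_i\text{ for all }i\}\ge G_\omega(y^n):=\prod_{i=1}^{q-1}\Pr\{N_i\ge n_i\mid N_{i-1}=n_{i-1}\}.$$

Applying (9) conditionally $q-1$ times gives $\mathbb EG_\omega^{-t}\le(1-t)^{1-q}$.

If $\omega$ lists the letters by nonincreasing $W_j/W_k$, the event on the left implies $R_j(Y^n)\ge R_j(y^n)$. To see this, sort both samples and compare them term by term. Thus $G=\min_\omega G_\omega$ satisfies (8).

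By Markov's inequality and (8),

$$\max_{j<k}\min(1,R_j)\le\min(1,\sigma_k/G)\le(\sigma_k/G)^t.$$

Now (5) and Jensen's inequality give $P_n\le q!(1-t)^{1-q}S_n^t$. Take $1-t=1/(1+\log(1/S_n))$. ∎

The last lemma will determine the constants in Theorem 3. Its first step is the conditioning argument of Csiszár [16]. We write $\mathrm{KL}$ for relative entropy.

**Lemma 5:** Fix $0<D<\infty$ and put $\epsilon=e^{-nD}$. For all sufficiently large $n$, there are no distributions $V_1,V_2,Q_1,Q_2$ with $C(V_1,V_2)\ge D$, $C(Q_1,Q_2)\ge D$, and

$$\int\min(n\epsilon V_a^n,Q_i^n)\ge\epsilon/n\quad\text{for all }a,i\in\{1,2\}.$$

*Proof:* Suppose such distributions exist for arbitrarily large $n$. Dividing the hypothesis by $n\epsilon$ shows that the event $\{Q_i^n\ge\epsilon V_a^n/(2n)\}$ has $V_a^n$-probability at least $1/(2n^2)$. Condition $V_a^n$ on this event. The resulting distribution is exchangeable, and it is bounded above by both $2n^2V_a^n$ and $4n^3\epsilon^{-1}Q_i^n$. Relative entropy with respect to a product measure is superadditive, so its one-letter marginal $V_{ai}$ satisfies

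$$\mathrm{KL}(V_{ai}\|V_a)=o(1),\qquad\mathrm{KL}(V_{ai}\|Q_i)\le D+o(1).$$

For a mixture $\bar A=(1-\delta)A_0+\delta A_1$ we have the identity

$$(1-\delta)\mathrm{KL}(A_0\|Q)+\delta\,\mathrm{KL}(A_1\|Q)=\mathrm{KL}(\bar A\|Q)+J,\tag{10}$$

where $J=(1-\delta)\mathrm{KL}(A_0\|\bar A)+\delta\,\mathrm{KL}(A_1\|\bar A)\le H_b(\delta)$.

By Pinsker's inequality, $\min(V_{a1},V_{a2})$ has mass $1-o(1)$, and its normalization $\tilde V_a$ is within $o(1)$ of $V_a$ in total variation. Each $V_{ai}$ is a mixture giving weight $1-o(1)$ to $\tilde V_a$. Thus (10) yields $\mathrm{KL}(\tilde V_a\|Q_i)\le D+o(1)$ for all $a,i$.

By (4), the total variation distance between $V_1$ and $V_2$ is at least $\Delta=1-e^{-D}$. Apply (10) and Pinsker's inequality to $\bar V=(\tilde V_1+\tilde V_2)/2$ to obtain

$$\mathrm{KL}(\bar V\|Q_i)\le D-\Delta^2/2+o(1),\qquad i=1,2.$$

Jensen's inequality gives $-\log\rho_s(Q_1,Q_2)\le(1-s)\mathrm{KL}(\bar V\|Q_1)+s\,\mathrm{KL}(\bar V\|Q_2)$ for every $s$. Hence $C(Q_1,Q_2)<D$ for large $n$, a contradiction. ∎

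## III. Theorems and Proofs

All our extremal examples come from one construction, which we call a *bit model*. Partition the positive integers into classes, and assign to each class a *rate* $d>0$. An observation consists of the class of $X$ together with independent bits $\xi_2,\xi_3,\ldots$. Each bit equals one with probability $e^{-d}$, except that $\xi_k$ is set to one when $X=k\ge2$.

Distributions from different classes are mutually singular. Thus $P_n$ and $H_n$ are sums of contributions from the classes, and singletons contribute nothing. Within a class of rate $d$,

$$\rho_s(W_k,W_j)=e^{-d}\quad(j\ne k,\ j,k\ge2),\qquad\rho_s(W_k,W_1)=e^{-sd}.$$

Every pair in the class therefore has Chernoff information $d$.

If $1$ and $k$ share a class of rate $d$, then $W_k^n$ is $W_1^n$ conditioned on an event of probability $e^{-nd}$. The $k$th terms of the two sums in (5) are then at least

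$$\min(p_k,p_1e^{-nd})\quad\text{and}\quad\phi(p_k,p_1e^{-nd}).\tag{11}$$

Define the *exponent* of a positive sequence $A_n$ as $\liminf-\frac1n\log A_n$. Let $E_P$ and $E_H$ be the exponents of $P_n$ and $H_n$.

**Theorem 1:** Fix a prior of finite entropy. Every model satisfies

$$(1-\beta)D\le E_P\le D,\qquad(1-\gamma)E_P\le E_H\le E_P.\tag{12}$$

Conversely, every triple $(D,E_P,E_H)$ satisfying (12) with $0<D<\infty$ is attained by some model. Moreover:

1. Relation (1) holds for every model if and only if $\beta=0$.
2. The relation $\log H_n\sim\log P_n$ holds for every model if and only if $\gamma=0$.

*Proof of the inequalities:* Lemma 3, applied to each fixed pair, gives $\limsup-\frac1n\log P_n\le D$. If $\beta<\alpha<1$, then (6) gives $P_n\le e^{-n(1-\alpha)D}\sum_kp_k^\alpha$. This proves the first part of (12), the lower bound being trivial for $\beta=1$. The second part follows from Lemmas 1 and 2, together with $H_n\le H(X)$ when $\gamma=1$.

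The same bounds prove the "if" parts of 1 and 2. The "only if" parts follow from attainability.

*Proof of attainability when $E_H=E_P$:* Let $E$ be the desired exponent, and put $b=1-E/D\in[0,\beta]$. Recall that the convergence exponent of a nonincreasing positive sequence $a_i\to0$ equals $\limsup\log i/\log(1/a_i)$.

If $b=0$, let $A=\{2\}$. Otherwise let $A$ consist of the even numbers $k_i=2\lceil i^{\beta/b}\rceil$, $i\ge1$. Since $p_k$ is monotone and $\log k_{i+1}\sim\log k_i\sim(\beta/b)\log i$, we have

$$\limsup_i\frac{\log i}{\log(1/p_{k_i})}=b.\tag{13}$$

In either case $\sum_{k\in A}p_k^\alpha<\infty$ for all $\alpha>b$.

Make $\{1\}\cup A$ a class of rate $D$, and make all other classes singletons. By the proof of (6) and by (11), $P_n$ is within a factor $p_1$ of $\sum_{k\in A}\min(p_k,e^{-nD})$. As above, this sum has exponent at least $(1-b)D=E$. Equality is clear for $b=0$. For $b>0$, the sum is at least $ie^{-nD}$ at $n=\lceil D^{-1}\log(1/p_{k_i})\rceil$, so equality follows from (13).

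The entropy has the same exponent. For $b<1$, apply Lemma 2 to the relabeled conditional prior on the class. For $b=1$, use $P_n\le H_n\le H(X)$.

*Proof of attainability when $E_H<E_P$:* Let the desired exponents be $F<E$, and put $g=1-F/E\in(0,\gamma]$. We keep the class $\{1\}\cup A$ and form further classes from the odd integers.

Let $\lambda_i=e^{\sqrt i}$, and let $I_i$ be the set of odd $k$ with $\lambda_{i-1}<\log k\le\lambda_i$. For $r>1/g$, the series $\sum p_k(\log k)^r$ diverges. By monotonicity its odd part diverges too, and so $\sum_i\Pr\{X\in I_i\}\lambda_i^r=\infty$. Since $\sum_i\lambda_i^{-\eta}<\infty$ for every $\eta>0$, there is a subsequence on which

$$\Pr\{X\in I_i\}\ge\lambda_i^{-1/g-o(1)}.$$

Each point of $I_i$ has mass at most $e^{-\lambda_{i-1}}=o(\lambda_i^{-1/g})$. By discarding points and thinning the subsequence, we obtain disjoint finite sets $B_m$ of odd integers, with masses $w_m$, and numbers $\ell_m\to\infty$ such that

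$$(1-o(1))\ell_m\le\log k\le\ell_m\quad(k\in B_m),\qquad w_m=\ell_m^{-1/g+o(1)},\qquad w_{m+1}\le w_m/2.$$

Note that $\sum w_m\ell_m<\infty$, because $\mathbb E\log X<\infty$.

Define $t_m$ by $w_m=e^{-Et_m}$. Then $t_m=O(\log\ell_m)$ and $w_m\ell_m=e^{-(F+o(1))t_m}$. Make $B_m$ a class of rate

$$d_m=D+\ell_m/t_m.$$

The least Chernoff information of the model is still $D$.

If $t_m\le n$, then (6) bounds the conditional error probability in $B_m$ by $e^{\ell_m-nd_m}\le e^{-nD}$. These classes contribute at most $e^{-nD}$ to $P_n$. By Fano's inequality, for large $n$ they contribute at most

$$H_b(e^{-nD})+e^{-nD}\sum_mw_m\ell_m=O(ne^{-nD})$$

to $H_n$.

The classes with $t_m>n$ contribute at most $\sum_{t_m>n}w_m\le2e^{-nE}$ to $P_n$. They contribute at most $\sum_{t_m>n}w_m\ell_m\le e^{-nF+o(n)}$ to $H_n$. The last bound uses the geometric decay of $w_m$ if $F>0$, and summability if $F=0$. Thus $E_P=E$ and $E_H\ge F$.

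For the reverse inequality, fix $0<\delta<1$ and take $n=\lfloor(1-\delta)t_m\rfloor$. Since $p_k\le1/k$,

$$H(X\mid X\in B_m)\ge\min_{k\in B_m}\log(w_m/p_k)\ge(1-o(1))\ell_m.$$

Each $W_k$ with $k\in B_m$ has relative entropy $d_m$ with respect to the distribution in which no bit is forced. Hence

$$I(X;Y^n\mid X\in B_m)\le nd_m\le(1-\delta+o(1))\ell_m.$$

Therefore $H_n\ge(\delta-o(1))w_m\ell_m$, which gives $E_H\le F/(1-\delta)$. Let $\delta\to0$. ∎

We now determine the decay for an individual model, whether or not it is exponential. Recall $T_n$ and $U_n$ from (7).

**Theorem 2:** The relation

$$\log H_n\sim\log P_n\sim\log T_n\tag{14}$$

holds in each of the following cases:

(a) $\beta=0$ and the model is arbitrary. In this case also $\log T_n\sim\log U_n$.

(b) $\beta<1$, and either $\mathcal Y$ is finite or the model is a one-parameter exponential family.

For every prior with $\beta>0$, there is a model on an infinite observation space for which (14) fails.

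For a finite parameter set $\log T_n=-nD+O(1)$, so (14) takes the form (1).

*Proof of (14):* In both cases $\gamma=0$, so $\log H_n\sim\log P_n$. Fix $\beta<\alpha<1$ and $0<\eta<1$. Lemma 3 gives $P_n\ge S_n\ge c_\eta\sum_ku_k^{1+\eta}$ for large $n$. Since $u_k\le p_k$, Hölder's inequality gives

$$T_n\le\Big(\sum_ku_k^{1+\eta}\Big)^\theta\Big(\sum_kp_k^\alpha\Big)^{1-\theta},\qquad\theta=\frac{1-\alpha}{1-\alpha+\eta}.$$

As $\eta$ is arbitrary and $T_n\to0$, we obtain $P_n\ge T_n^{1+o(1)}$.

In case (b), Lemma 4 and $S_n\le T_n$ give the reverse bound. In case (a), (4) and (5) give

$$P_n\le\sum_k\min(p_k,kU_n)\le U_n^{1-\eta}\sum_kkp_k^\eta.$$

The last series converges by (2). Since $U_n\le T_n$, both assertions in (a) follow.

*Proof of failure for $\beta>0$:* Let $L_i=\{k\ge2:e^{-i-1}<p_k\le e^{-i}\}$. By the definition of $\beta$, we have $|L_i|\ge e^{\beta i/2}$ for infinitely many $i\ge1$. Choose such indices $i_1<i_2<\cdots$ so sparsely that $\bigcup_{l>m}L_{i_l}$ has mass at most $e^{-i_m}$.

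Make $L_{i_m}$ a class of rate $d_m=n_m^{-1}\log|L_{i_m}|$. Here the increasing integers $n_m$ are chosen recursively so that $n_md_l\ge i_m$ for all $l<m$. All other classes are singletons.

In a class of rate $d$ not containing $1$, we have $u_k\le p_ke^{-nd}$. At $n=n_m$, the earlier classes, the $m$th class, and the later classes each contribute at most $e^{-i_m}$ to $T_n$. Thus $T_n\le3e^{-i_m}$.

Now let $M=|L_{i_m}|$, and let $k$ lie in the upper half of this class. Under $W_k^n$, with probability at least $1-(1-1/M)^{\lfloor M/2\rfloor}$, some smaller $j$ in the class has $\xi_j=1$ in all $n$ observations. On this event $f_j\ge f_k$. By (5), for some constant $c>0$,

$$P_n\ge cMe^{-i_m}\ge ce^{-(1-\beta/2)i_m}.$$

This contradicts (14). ∎

*Example 1:* Let $W_k$ be Poisson with mean $k$, and let $p_k\propto e^{-ak}$. Taking $s=1/2$ gives

$$-\log U_n\ge\inf_{j<k}\Big\{\frac{a(j+k)}2+\frac{n}{4(j+k)}\Big\}-O(1)\ge\sqrt{an/2}-O(1).$$

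Since $C(W_{k-1},W_k)\sim1/(8k)$, an adjacent pair with $k\sim\sqrt{n/(8a)}$ attains this bound asymptotically. Hence

$$\log H_n\sim\log P_n\sim-\sqrt{an/2}.$$

*Example 2:* Let $W_k$ be Bernoulli with parameter $1/(k+1)$, and let $p_k\propto k^{-a}$ with $a>1$. There are constants $c,K>0$ such that $C(W_{k-1},W_k)\le Kk^{-3}$ and $-\log\rho_{1/2}(W_j,W_k)\ge ck^{-3}$ for all $j<k$. Thus

$$p_ke^{-Kn/k^3}\le u_k\le\min(p_k,e^{-cn/k^3}).$$

By case (b), both $H_n$ and $P_n$ are $n^{-(a-1)/3+o(1)}$. Here $U_n=n^{-a/3+o(1)}$, so the sum $T_n$ cannot be replaced by its largest term.

For power-law priors, the worst case in Theorem 1 can be found up to a factor $1+o(1)$.

**Theorem 3:** Suppose that $p_k\sim ck^{-1/\beta}$ with $c>0$ and $0<\beta<1$, and fix $0<D<\infty$. Taking suprema over all models whose pairwise Chernoff informations are at least $D$, we have

$$\sup P_n\sim\frac{c^\beta p_1^{1-\beta}}{1-\beta}\,e^{-n(1-\beta)D},\qquad\sup H_n\sim\frac{\pi}{\sin\pi\beta}\cdot\frac{c^\beta p_1^{1-\beta}}{1-\beta}\,e^{-n(1-\beta)D}.$$

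The bit model with a single class of rate $D$ attains both asymptotically.

*Proof:* Put $\epsilon=e^{-nD}$. For $\chi\in\{\min,\phi\}$, let $\Psi_\chi(x)=\sum_{k\ge2}\chi(p_k,x)$. As $x\to0$,

$$\Psi_{\min}(x)=\int_0^x\#\{k\ge2:p_k>t\}\,dt\sim\frac{c^\beta x^{1-\beta}}{1-\beta}.$$

Also $\Psi_{\min}(x)\le Kx^{1-\beta}$ for all $x>0$ and some constant $K$. By (3) and dominated convergence,

$$\frac{\Psi_\phi(x)}{\Psi_{\min}(x)}\to\int_0^\infty\frac{r^{-\beta}}{1+r}\,dr=\frac{\pi}{\sin\pi\beta}.$$

The claimed expressions are therefore asymptotic to $\Psi_{\min}(p_1\epsilon)$ and $\Psi_\phi(p_1\epsilon)$. The lower bounds follow from (11).

For the upper bounds, take any admissible model and put

$$m_k(x)=\int\min\Big(xW_k^n,\sum_{j<k}f_j\Big)\le\sum_{j<k}\int\min(xW_k^n,f_j).\tag{15}$$

By (4), the $j$th summand is at most $\epsilon(p_j+x)$. Thus

$$m_k(x)\le\min(x,\,1,\,\epsilon+k\epsilon x).\tag{16}$$

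Call $j$ a *rival* of $k$ if $j<k$, $j\le\sqrt n$, and $\int\min(n\epsilon W_k^n,W_j^n)\ge\epsilon/n$. By Lemma 5, once $n$ exceeds a threshold depending only on $D$, any two indices are both rivals of at most one $k$. Hence at most $n$ values of $k$ have two or more rivals. Call these values exceptional.

Suppose $k$ is not exceptional and $x\le n\epsilon$. In (15), separate the possible rival, the remaining $j\le\sqrt n$, and the indices $j>\sqrt n$. This gives

$$m_k(x)\le a_n\epsilon+k\epsilon x,\qquad a_n=p_1+n^{-1/2}+\sum_{j>\sqrt n}p_j\longrightarrow p_1.$$

Put $z_k=\min(1,k\epsilon)$. Combining the last bound with (16), we obtain for all $x>0$

$$m_k(x)\le\min(x,a_n\epsilon)+\frac1n\min(x,n\epsilon)+\min(z_kx,1).$$

For exceptional $k$, (16) gives $m_k(x)\le\min(x,\epsilon)+\min(z_kx,1)$.

In (5), the $k$th term of $P_n$ is at most $m_k(p_k)$. By (3), the $k$th term of $H_n$ equals $\int_0^\infty m_k(rp_k)\,dr/(r(1+r))$. Therefore $P_n$ (with $\chi=\min$) and $H_n$ (with $\chi=\phi$) are at most

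$$\Psi_\chi(a_n\epsilon)+\frac1n\Psi_\chi(n\epsilon)+n\chi(1,\epsilon)+\sum_k\chi(z_kp_k,1).\tag{17}$$

This expression does not depend on the model. Its first term is asymptotic to $\Psi_\chi(p_1\epsilon)$. The second is $O(n^{-\beta}\epsilon^{1-\beta})$, and the third is $O(n^2\epsilon)$.

For the fourth term, choose $\zeta$ with $1-\beta<\zeta<\min(1,1/\beta-1)$. Then choose $\theta\in(\zeta,1)$ with $\theta/\beta-\zeta>1$. Since $\chi(x,1)=O(x^\theta)$ on $[0,1]$ and $z_k^\theta\le(k\epsilon)^\zeta$, this term is

$$O\Big(\epsilon^\zeta\sum_kk^\zeta p_k^\theta\Big)=O(\epsilon^\zeta).$$

The last three terms of (17) are thus $o(\epsilon^{1-\beta})$. ∎

## IV. Conclusions

For priors of finite entropy, the finiteness assumption in the theorem of Kanaya and Han can be replaced by $\beta=0$, and by no weaker condition on the prior alone. Posterior entropy and error probability keep the same logarithmic order for all models under the weaker condition $\gamma=0$, which is also necessary.

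Some cases are left open. For $\beta=1$ and the models of Theorem 2(b), Lemma 4 still gives $\log P_n\sim\log S_n$, but we have not expressed $S_n$ through Chernoff coefficients. For $\beta>0$ and a general observation space, Theorem 1 gives the exact range of the exponents, but not a formula for each individual model.
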